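# A Universal Convergence Region of the Modified Newton Method for Nonlinear Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Dai stated that their modified Newton method converges quadratically in an unspecified neighborhood of a simple eigenvalue. We give an explicit convergence region for every semisimple eigenvalue of a regular analytic matrix function. Let $w$ be a level up to which the pseudospectral component of this eigenvalue stays isolated. The unchanged method converges quadratically from every start in this component whose residual is at most $w/5$. The constant depends on neither the dimension, the conditioning nor any derivative bound, and it cannot exceed $\sqrt5-2\approx0.236$. If all components at level $w$ are of this kind, backtracking extends the region to all residuals below $w$, which is optimal. Linear solves with any fixed relative residual below one are allowed, with a smaller constant.

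**AMS subject classifications:** 65F15, 65H17, 30C55

**Key words:** Nonlinear eigenvalue problem, smallest singular value, Newton method, pseudospectrum, univalent function.

## 1. Introduction

This paper concerns the nonlinear eigenvalue problem (NEP)

$$T(\lambda)x=0,\qquad x\neq0, \tag{1.1}$$

where the $n\times n$ matrix function $T$ is analytic in a domain $\Omega\subseteq\mathbb C$ and regular, i.e. $\det T\not\equiv0$. Standard, polynomial and delay eigenvalue problems are special cases. Applications and algorithms are surveyed in Ref. [9].

Newton's method can be applied to $\det T(\lambda)$ [12], to the last pivot of a QR decomposition [11], or to the system (1.1) augmented by a normalization of $x$ [13]. Guo *et al.* [8] applied it to the smallest singular value $\sigma_{\min}(T(\lambda))$. Chen and Dai [5] replaced every singular value decomposition (SVD) after the first by two linear solves. Their Theorem 3.1 asserts locally quadratic convergence at a simple eigenvalue, with no estimate of the neighborhood or of the error constant.

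For related methods, Jarlebring [10] found asymptotic convergence factors, and Szyld and Xue treated inexact solves [16] as well as semisimple and defective eigenvalues [17, 18]. These results hold sufficiently close to an eigenpair, where closeness depends on the problem. For a simple eigenvalue of a matrix, Armentano *et al.* [3] give an explicit radius in terms of a condition number of the eigenpair.

We show that for the method of [5], closeness can be measured by a single ratio: the initial backward error $\tau_0$ divided by a level $w$ up to which the pseudospectral component of the eigenvalue stays isolated. The results are as follows.

- At a semisimple eigenvalue, every start in this component with $\tau_0\le w/5$ converges quadratically, with explicit constants (Theorem 3.1). No initial SVD is needed.
- No constant above $\sqrt5-2$ is possible, even for standard eigenvalue problems (Example 4.2). For Newton's method on the augmented system, no positive constant is possible (Example 4.3).
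- If the linear systems are solved with a fixed relative residual $\eta<1$, the condition $\tau_0\le(1-\eta^2)^{3/2}w/16$ gives quadratic convergence of the residuals (Theorem 3.2).
- If every component at level $w$ isolates a semisimple eigenvalue, a backtracking version converges whenever $\tau_0<w$, and this is optimal (Theorem 3.3).

For a matrix with distinct eigenvalues, $w$ can be taken to be the distance to the nearest matrix with a multiple eigenvalue [1]. The algorithms do not need to know $w$.

The closest precedent is scalar. Smale [15] used univalent functions to show that Newton's method for a polynomial converges once the residual is below a fixed fraction of the smallest modulus of a critical value, and Shub and Smale [14] developed this approach. The scalar functions $1/(b^HT(\lambda)^{-1}a)$ used below underlie the bordering method of Andrew *et al.* [2]. Colbrook [6, Lemma 2.1] applies Koebe's quarter theorem to eigenvalue branches of a rank-one matrix pencil, in order to regularize spectra. Our contribution is to control all these scalar functions by one pseudospectral level, and to follow the iteration as it changes the function at every step. We know of no earlier convergence region of this type for the NEP (1.1).

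Section 2 describes the algorithms, and Section 3 proves their convergence. Section 4 contains the extremal examples, and Section 5 concludes.

## 2. Modified Newton Method for NEP

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the coordinate vectors, $\mathbb D$ for the open unit disc, and $R(\lambda)=T(\lambda)^{-1}$. The angle $\angle(x,y)\in[0,\pi/2]$ is defined by $\cos\angle(x,y)=|x^Hy|/(\|x\|\|y\|)$. It satisfies the triangle inequality.

**Algorithm 2.1** (Chen and Dai [5, Algorithm 2.3]). Given $\lambda_0$ and a unit vector $u_{-1}$, do the following for $k=0,1,\dots$

1. Solve $T(\lambda_k)x_k=u_{k-1}$ and put $v_k=x_k/\|x_k\|$.
2. Solve $T(\lambda_k)^Hy_k=v_k$ and put $u_k=y_k/\|y_k\|$.
3. Put $d_k=u_k^HT(\lambda_k)v_k\big/u_k^HT'(\lambda_k)v_k$.
4. Put $\lambda_{k+1}=\lambda_k-d_k$.

If $u_{-1}$ is a left singular vector for $\sigma_{\min}(T(\lambda_0))$, this is exactly the iteration of [5]. We call that choice the *SVD start*. If an iterate is an eigenvalue, the algorithm stops. This counts as convergence to that eigenvalue, and all estimates are understood up to that moment.

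The residual

$$\tau_k=\|T(\lambda_k)v_k\|$$

is the absolute backward error of the pair $(\lambda_k,v_k)$. We have $\tau_k=1/\|x_k\|$ and

$$\|x_k\|=y_k^Hu_{k-1}\le\|y_k\|=v_k^HR(\lambda_k)u_k\le\|R(\lambda_k)u_k\|. \tag{2.1}$$

Put $h_k(\lambda)=v_k^HR(\lambda)u_{k-1}$. Since $R'=-RT'R$,

$$h_k(\lambda_k)=\frac1{\tau_k},\qquad h_k'(\lambda_k)=-y_k^HT'(\lambda_k)x_k,\qquad d_k=-\frac{h_k(\lambda_k)}{h_k'(\lambda_k)}. \tag{2.2}$$

Thus Step 4 is a Newton step for $1/h_k$.

We also study a damped version.

**Algorithm 2.2.** Replace Step 4 of Algorithm 2.1 by the following. For $\theta=1,\frac12,\frac14,\dots$, put $\mu=\lambda_k-\theta d_k$, skipping points outside $\Omega$ and stopping if $\mu$ is an eigenvalue. Test

$$1/\|R(\mu)u\|\le(1-\theta/2)\,\tau_k, \tag{2.3}$$

first with $u=u_k$ and then with $u=u_{k-1}$. At the first success, put $\lambda_{k+1}=\mu$ and replace $u_k$ by $u$.

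Let $\lambda_*$ be an eigenvalue. For $s>0$, let $U(s)$ be the connected component containing $\lambda_*$ of the pseudospectrum $\{\lambda\in\Omega:\sigma_{\min}(T(\lambda))<s\}$. The *isolation level* of $\lambda_*$ is

$$w_*=\sup\{s>0:\ U(s)\text{ has compact closure in }\Omega\text{ and contains no other eigenvalue}\}.$$

Suppose that a closed Jordan domain $K\subset\Omega$ has $\lambda_*$ in its interior and contains no other eigenvalue. Then

$$w_*\ge\min_{\lambda\in\partial K}\sigma_{\min}(T(\lambda))>0, \tag{2.4}$$

because $U(s)$ cannot meet $\partial K$ when $s$ is below this minimum.

## 3. Quadratic Convergence of Modified Newton Method

By Keldysh's theorem [9], $\lambda_*$ is semisimple exactly when it is a simple pole of $R$. Unless stated otherwise, we assume this. Let $P$ be the residue of $R$ at $\lambda_*$, and let $\kappa=\|P\|$. For a simple eigenvalue with unit left and right eigenvectors $u_*,v_*$, one has $\kappa=1/|u_*^HT'(\lambda_*)v_*|$. Fix a finite $w$ with $0<w\le w_*$, and put $U=U(w)$.

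We use three classical results [7, Chapters 2 and 4]. Let $\varphi$ be analytic and injective in $\mathbb D$. Koebe's quarter theorem says that $\varphi(\mathbb D)$ contains the open disc with center $\varphi(0)$ and radius $|\varphi'(0)|/4$. For $|t|=r<1$, the growth theorem and Grunsky's inequality state that

$$\frac{|\varphi'(0)|\,r}{(1+r)^2}\le|\varphi(t)-\varphi(0)|\le\frac{|\varphi'(0)|\,r}{(1-r)^2}, \tag{3.1}$$

$$\left|\log\frac{t\varphi'(t)}{\varphi(t)-\varphi(0)}\right|\le\log\frac{1+r}{1-r}, \tag{3.2}$$

where the branch of the logarithm vanishes at $t=0$.

**Lemma 3.1.** *Let $a,b$ be unit vectors, $h(\lambda)=b^HR(\lambda)a$ and $c=b^HPa$.*

(a) *If $c=0$, then $|h|\le1/w$ in $U$.*

(b) *If $c\ne0$, there is a conformal map $\varphi$ of $\mathbb D$ onto $\{\lambda_*\}\cup\{\lambda\in U:|h(\lambda)|>1/w\}$ such that*

$$\varphi(0)=\lambda_*,\qquad\varphi'(0)=wc,\qquad h(\varphi(t))=\frac1{wt}.$$

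*Proof.* The sets $U(s)$, $s<w$, increase to $U$, since each point of $U$ is joined to $\lambda_*$ by a compact path in $U$. On $\partial U(s)$ we have $\sigma_{\min}(T)=s$, and hence $|h|\le1/s$. The only possible pole of $h$ in $\overline{U(s)}$ is a simple pole at $\lambda_*$ with residue $c$. If $c=0$, apply the maximum principle and let $s\to w$.

Let $c\ne0$, $f=1/h$ and $V_s=\{\lambda\in U(s):|f(\lambda)|<s\}$. Since $|f|\ge s$ on $\partial U(s)$, the analytic map $f:V_s\to s\mathbb D$ is proper. Each component of $V_s$ is therefore mapped onto $s\mathbb D$, with degree equal to the number of zeros of $f$ in it. The only zero is the simple zero $\lambda_*$, so $f:V_s\to s\mathbb D$ is bijective.

Taking the increasing union over $s<w$ shows that $f$ maps $\{\lambda\in U:|f(\lambda)|<w\}$ bijectively onto $w\mathbb D$. Put $\varphi(t)=f^{-1}(wt)$ and note that $f'(\lambda_*)=1/c$. □

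**Lemma 3.2.** *Let $a,b,h,c$ be as in Lemma 3.1, $\lambda\in U\setminus\{\lambda_*\}$ and $0<r<1$.*

(a) *If $|h(\lambda)|\ge1/(wr)$, then $c\neq0$, $h'(\lambda)\ne0$, and*

$$|\lambda-\lambda_*|\le\frac{w|c|\,r}{(1-r)^2},\qquad\left|\lambda+\frac{h(\lambda)}{h'(\lambda)}-\lambda_*\right|\le\frac{2r}{1-r}|\lambda-\lambda_*|.$$

(b) *If $\mu\in\mathbb C$ and $0<|\mu-\lambda_*|\le w|c|r/(1+r)^2$, then $\mu\in U$ and $|h(\mu)|\ge1/(wr)$.*

(c) *If $\|R(\lambda)a\|\ge1/(wr)$, then $Pa\ne0$ and $\sin\angle(R(\lambda)a,Pa)\le r$. The same holds with $R(\lambda)^Hb$ and $P^Hb$ in place of $R(\lambda)a$ and $Pa$.*

*Proof.* (a) By Lemma 3.1, $c\ne0$ and $\lambda=\varphi(t)$ with $0<|t|\le r$. The first bound follows from (3.1). Differentiating $h(\varphi(t))=1/(wt)$ gives $h'(\lambda)\neq0$ and $h(\lambda)/h'(\lambda)=-t\varphi'(t)$. Therefore

$$\lambda+\frac{h(\lambda)}{h'(\lambda)}-\lambda_*=(\lambda-\lambda_*)\left(1-\frac{t\varphi'(t)}{\varphi(t)-\varphi(0)}\right).$$

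The second bound now follows from (3.2) and $|1-\exp z|\le\exp|z|-1$.

(b) Since $r/(1+r)^2<1/4$, the quarter theorem gives $\mu=\varphi(t)$ for some $t\in\mathbb D$. The lower bound in (3.1) gives $|t|\le r$.

(c) By Lemma 3.1(a), $|z^HR(\lambda)a|\le1/w$ for every unit vector $z$ orthogonal to $Pa$. Hence the part of $R(\lambda)a$ orthogonal to $Pa$ has norm at most $1/w\le r\|R(\lambda)a\|$. This proves the first assertion. For the second, use $b^HR(\lambda)z$ with $z$ orthogonal to $P^Hb$. □

For the iterates we write

$$\delta_k=\lambda_k-\lambda_*,\qquad r_k=\frac{\tau_k}w,\qquad\alpha_k=\|Pu_{k-1}\|,\qquad\zeta_k=\frac{|\delta_k|}{w\alpha_k}.$$

**Lemma 3.3.** *If $\lambda_k\in U$ and $r_k<1$ in Algorithm 2.1, then $\alpha_k>0$, the step $d_k$ is defined, and*

(a) $|\delta_{k+1}|\le\dfrac{2r_k}{1-r_k}|\delta_k|$,

(b) $\alpha_{k+1}\ge(1-r_k^2)\alpha_k$,

(c) $\zeta_{k+1}\le\dfrac{2r_k^2}{(1-r_k)^3}$.

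*Moreover, for any iterate $\lambda_j$,*

(d) *if $\alpha_j>0$ and $\zeta_j<1/4$, then $\lambda_j\in U$, $r_j<1$ and $r_j/(1+r_j)^2\le\zeta_j$.*

*Proof.* Lemma 3.2(a) and (2.2) give $\alpha_k>0$, the existence of $d_k$, and (a).

By (2.1), both $x_k$ and $y_k$ have norm at least $1/(wr_k)$. Lemma 3.2(c) yields

$$\|P^Hv_k\|\ge|v_k^HPu_{k-1}|\ge\sqrt{1-r_k^2}\,\alpha_k,\qquad\alpha_{k+1}\ge|u_k^HP^Hv_k|\ge\sqrt{1-r_k^2}\,\|P^Hv_k\|,$$

which proves (b).

Next apply Lemma 3.2(a) to $v_k^HR(\lambda)u_k$, whose value at $\lambda_k$ is $\|y_k\|$. It gives $|\delta_k|\le w\alpha_{k+1}r_k/(1-r_k)^2$. Together with (a), this proves (c).

For (d), use Lemma 3.2(b) with $a=u_{j-1}$, $b=Pa/\|Pa\|$, and the number $r<1$ for which $r/(1+r)^2=\zeta_j$. It gives $\lambda_j\in U$ and $r_j\le r$. □

The inequality $2r^2/(1-r)^3<1/4$ holds for $0\le r<\sqrt5-2$. For these $r$, define $\Psi(r)\in[0,1)$ by

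$$\frac{\Psi(r)}{(1+\Psi(r))^2}=\frac{2r^2}{(1-r)^3}.$$

If $\lambda_k\in U$ and $r_k<\sqrt5-2$, parts (c) and (d) give

$$\lambda_{k+1}\in U,\qquad r_{k+1}\le\Psi(r_k). \tag{3.3}$$

Since $(1+4r^2)^2\le2(1-r)^3$ for $0\le r\le1/8$, we also have

$$\Psi(r)\le4r^2\le r/2\qquad(0\le r\le1/8). \tag{3.4}$$

We can now prove the main result.

**Theorem 3.1.** *Let $\lambda_*$ be a semisimple eigenvalue of the NEP (1.1), and let $w$ be finite with $0<w\le w_*$. If $\lambda_0\in U(w)$ and $\tau_0\le w/5$, then Algorithm 2.1 is well defined, stays in $U(w)$ and converges quadratically to $\lambda_*$. More precisely, $Pu_{-1}\ne0$, and for all $k\ge0$,*

$$|\delta_{k+1}|\le\left(\frac56\right)^{2^k}|\delta_k|,\qquad\tau_{k+1}\le\frac{8\tau_k^2}{w},\qquad|\delta_{k+1}|\le\frac{5\,|\delta_k|^2}{w\|Pu_{-1}\|}. \tag{3.5}$$

*Proof.* Suppose that $\lambda_k\in U$ and $r_k\le1/4$. Then $r_k/(1+r_k)^2\le\zeta_k$, by Lemma 3.3(d) if $\zeta_k<1/4$ and trivially otherwise. With Lemma 3.3(a) and (b), this gives

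$$r_k\le\frac{25}{16}\zeta_k,\qquad\frac{|\delta_{k+1}|}{|\delta_k|}\le\frac{2(1+r_k)^2}{1-r_k}\zeta_k\le\frac{25}6\zeta_k, \tag{3.6}$$

$$\zeta_{k+1}\le\frac{2r_k\zeta_k}{(1-r_k)(1-r_k^2)}\le\frac{2(1+r_k)}{(1-r_k)^2}\zeta_k^2\le\frac{40}9\zeta_k^2. \tag{3.7}$$

Since $r_0\le1/5$, Lemma 3.3 gives $\alpha_0>0$, $|\delta_1|\le|\delta_0|/2$ and $\zeta_1\le5/32<4/25$. By Lemma 3.3(d), the bound $\zeta_k\le4/25$ implies $\lambda_k\in U$ and $r_k\le1/4$. As $\frac{40}9\cdot\frac5{32}=(\frac56)^2$, induction with (3.7) shows that for all $k\ge1$,

$$\lambda_k\in U,\qquad r_k\le\frac14,\qquad\frac{40}9\zeta_k\le\left(\frac56\right)^{2^k}. \tag{3.8}$$

The first estimate in (3.5) follows from (3.6), because $25/6<40/9$. The second follows from (3.6) and Lemma 3.3(c):

$$r_{k+1}\le\frac{25}{16}\cdot\frac{2r_k^2}{(3/4)^3}\le8r_k^2.$$

For the third, (3.6) and (3.8) give $r_k\le\frac{45}{128}(\frac56)^{2^k}$ for $k\ge1$. Since $(45/128)^2<1/8$ and $(5/6)^4<1/2$, we obtain $r_k^2\le2^{-k}/8$ for $k\ge1$. Hence

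$$\sum_{k\ge0}r_k^2\le\frac1{25}+\frac18<\frac16.$$

Lemma 3.3(b) now yields $\alpha_k\ge5\alpha_0/6$ for all $k$. Substituting this into the second bound of (3.6) finishes the proof. □

**Remark 3.1.** The same induction proves convergence for $\tau_0\le0.21w$. Replace the bound $1/4$ on $r_k$ by $0.305$. Then $\zeta_1\le0.1789<0.305/1.305^2$, the constant in (3.7) is below $5.41$, and $5.41\cdot0.1789<1$.

The next statement contains Theorem 3.1 of [5]. Our proof avoids the SVD analytic in a complex variable that is invoked there. Such a decomposition does not exist in general, since a holomorphic unitary factor is constant.

**Corollary 3.1.** *Let $\lambda_*$ and $w$ be as in Theorem 3.1. If $|\lambda_0-\lambda_*|\le5\kappa w/36$, then Algorithm 2.1 with the SVD start converges to $\lambda_*$, and*

$$|\lambda_{k+1}-\lambda_*|\le\frac{12}{\kappa w}|\lambda_k-\lambda_*|^2,\qquad k\ge0.$$

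*Proof.* Define $\rho\le1/5$ by $\rho/(1+\rho)^2=|\delta_0|/(\kappa w)$, and choose unit vectors with $b^HPa=\kappa$. Lemma 3.2(b) gives $\lambda_0\in U$ and $\tau_0=\sigma_{\min}(T(\lambda_0))\le w\rho$, so Theorem 3.1 applies. Lemma 3.2(a) for $h_0$ gives $|\delta_0|\le w\alpha_0\rho/(1-\rho)^2$. Thus $\alpha_0\ge\kappa(1-\rho)^2/(1+\rho)^2\ge4\kappa/9$, and the estimate follows from (3.5). □

Semisimplicity is also necessary for this conclusion, in line with the general behavior of other Newton-type methods [17].

**Proposition 3.1.** *Let $R$ have a pole of order $m\ge2$ at $\lambda_*$. For $\lambda_0\ne\lambda_*$ sufficiently close to $\lambda_*$, Algorithm 2.1 with the SVD start converges to $\lambda_*$, and $\delta_{k+1}/\delta_k\to1-1/m$.*

*Proof.* The function $G(\lambda)=(\lambda-\lambda_*)^mR(\lambda)$ is analytic in a disc about $\lambda_*$, where $\|G'\|\le L$, and $\gamma=\|G(\lambda_*)\|/2>0$. Put $g_k=\|G(\lambda_k)u_{k-1}\|$. While the iterates are in this disc, (2.2) and (2.1) give

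$$\left|\frac{h_k'(\lambda_k)}{h_k(\lambda_k)}+\frac m{\delta_k}\right|\le\frac L{g_k},\qquad g_{k+1}\ge g_k-L|\lambda_{k+1}-\lambda_k|.$$

If $g_k\ge\gamma$ and $\delta_k$ is small, it follows that $\delta_{k+1}=(1-1/m)\delta_k+O(|\delta_k|^2)$ with a uniform constant. In particular, $|\delta_{k+1}|\le(1-\frac1{2m})|\delta_k|$, and the total length of such steps is at most $4m|\delta_0|$. For small $\delta_0$ we have $g_0=\|G(\lambda_0)\|\ge\gamma+4mL|\delta_0|$. By induction, $g_k\ge\gamma$ for all $k$, and the claim follows. □

For large problems the linear systems are solved iteratively. Inexact Newton-type methods were studied locally in [16]. For Algorithm 2.1, the tolerance never has to be decreased.

**Theorem 3.2.** *Let $\lambda_*$ and $w$ be as in Theorem 3.1, $0\le\eta<1$ and $\beta=\sqrt{1-\eta^2}$. Suppose that Steps 1 and 2 of Algorithm 2.1 return any vectors with*

$$\|T(\lambda_k)x_k-u_{k-1}\|\le\eta,\qquad\|T(\lambda_k)^Hy_k-v_k\|\le\eta.$$

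*If $\lambda_0\in U(w)$ and $\tau_0=\|T(\lambda_0)v_0\|\le\beta^3w/16$, then the iteration is well defined, stays in $U(w)$, and satisfies*

$$\tau_{k+1}\le\frac{8\tau_k^2}{\beta^3w},\qquad|\delta_{k+1}|\le2^{-2^k}|\delta_k|.$$

*Proof.* Let $a_k$ and $b_k$ be the unit vectors obtained by normalizing $T(\lambda_k)v_k$ and $T(\lambda_k)^Hu_k$. The residual bounds imply

$$|a_k^Hu_{k-1}|\ge\beta,\qquad|b_k^Hv_k|\ge\beta. \tag{3.9}$$

Assume that $\lambda_k\in U$ and $r_k\le\beta^3/16$. Put $s=r_k/\beta\le\beta^2/16$ and $h(\lambda)=b_k^HR(\lambda)a_k$. The vector $R(\lambda_k)a_k$ equals $v_k/\tau_k$, and $R(\lambda_k)^Hb_k$ is a positive multiple of $u_k$. Using $R=RTR$ and $R'=-RT'R$, we obtain

$$d_k=-\frac{h(\lambda_k)}{h'(\lambda_k)},\qquad b_k^HR(\lambda_k)u_k=\|R(\lambda_k)^Hb_k\|\ge|h(\lambda_k)|\ge\frac1{ws}.$$

Lemma 3.2(a), applied to $h$ and to $b_k^HR(\lambda)u_k$, shows that $d_k$ is defined and

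$$|\delta_{k+1}|\le\frac{2s}{1-s}|\delta_k|\le w|b_k^HPu_k|\frac{2s^2}{(1-s)^3}. \tag{3.10}$$

By Lemma 3.2(b) and (3.4), $\lambda_{k+1}\in U$, and $z=R(\lambda_{k+1})^Hb_k$ satisfies $\|z\|\ge1/(4ws^2)$.

By Lemma 3.2(c), the angles of $u_k$ and $z$ with $P^Hb_k$ have sines at most $s$ and $4s^2\le s/2$, respectively. Hence $\angle(z,u_k)\le3\pi s/4<\beta/2$. With (3.9), this gives $\cos\angle(z,a_{k+1})\ge\beta/2$, so

$$\frac1{\tau_{k+1}}=\|R(\lambda_{k+1})a_{k+1}\|\ge|z^Ha_{k+1}|\ge\frac\beta{8ws^2}.$$

Thus $r_{k+1}\le8r_k^2/\beta^3\le r_k/2$, which closes the induction. It follows that $8r_k/\beta^3\le2^{-2^k}$. Since $2s/(1-s)\le8r_k/\beta^3$, the bound on $\delta_{k+1}$ follows from (3.10). □

Finally, we remove the condition on the location of $\lambda_0$. Consider the following hypothesis on a finite number $w>0$.

**(H)** Every component of $\{\lambda\in\Omega:\sigma_{\min}(T(\lambda))<w\}$ contains a semisimple eigenvalue whose isolation level is at least $w$.

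For a nonconstant matrix polynomial with nonsingular leading coefficient, all components are bounded. Each contains an eigenvalue, by the maximum principle for $b^HR(\lambda)a$ — cf. Ref. [4]. If all its eigenvalues are semisimple, (H) therefore holds for every finite $w$ not exceeding the smallest isolation level. For $T(\lambda)=\lambda I-A$ with $n\ge2$ distinct eigenvalues, that level equals the spectral-norm distance from $A$ to the matrices with a multiple eigenvalue [1].

**Theorem 3.3.** *Assume* (H), *and let $\lambda_0\in\Omega$.*

(a) *If $\tau_0\le w/5$, Algorithm 2.1 converges quadratically to an eigenvalue.*

(b) *If $\tau_0<w$, Algorithm 2.2 is well defined. After at most*

$$\left\lceil161\ln\frac7{1-\tau_0/w}\right\rceil$$

*iterations, it coincides with Algorithm 2.1 and converges quadratically to an eigenvalue. The condition $\tau_0<w$ cannot be relaxed to $\tau_0\le w$.*

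*Proof.* Since $\sigma_{\min}(T(\lambda_k))\le\tau_k$, an iterate with $\tau_k<w$ lies in the set $U(w)$ of an eigenvalue as in (H). Part (a) thus follows from Theorem 3.1.

For (b), let $r=r_k<1$, and let $\varphi$ be the map of Lemma 3.1 for $h_k$. By (2.2), $\lambda_k=\varphi(r)$ and $d_k=r\varphi'(r)$. The function

$$\Phi(s)=\frac{\varphi(r)-\varphi(r-(1-r)s)}{(1-r)\varphi'(r)}$$

is injective in $\mathbb D$, with $\Phi(0)=0$ and $\Phi'(0)=1$. Its inverse is defined for $|\omega|<1/4$. In that disc, $\Phi^{-1}(\omega)-\omega$ is bounded by $5/4$ and vanishes to second order at $0$. The Schwarz lemma gives $|\Phi^{-1}(\omega)-\omega|\le20|\omega|^2$.

Let $0<\theta\le(1-r)/40$ and $\omega=\theta r/(1-r)\le1/40$. Then $\lambda_k-\theta d_k=\varphi(t)$, where $t=r-(1-r)\Phi^{-1}(\omega)$ and

$$|t|\le(1-\theta)r+(1-r)\omega/2=(1-\theta/2)r.$$

Since $|h_k(\varphi(t))|=1/(w|t|)$, the test (2.3) holds with $u=u_{k-1}$. The accepted $\theta$ is therefore at least $(1-r)/80$, and $r_{k+1}\le r-r(1-r)/160$. Consequently,

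$$\frac{r_{k+1}}{1-r_{k+1}}\le\frac{159+r}{160+r}\cdot\frac r{1-r}\le\frac{160}{161}\cdot\frac{r_k}{1-r_k}.$$

Within the stated number of iterations we reach $r_k\le1/8$. From then on, (3.3) and (3.4) show that the first test, with $\theta=1$ and $u=u_k$, always succeeds. Theorem 3.1 then applies.

For $T(\lambda)=\lambda^2-1$, hypothesis (H) holds with $w=1$. At $\lambda_0=0$ we have $\tau_0=1$, and $d_0$ is undefined. □

## 4. Examples

The following examples are analytic and test the sharpness of the results.

**Example 4.1.** Let $q(t)=t/(1-t)^2$ be the Koebe function, which maps $\mathbb D$ onto $\Omega=\mathbb C\setminus(-\infty,-1/4]$. Take $n=1$ and let $T$ be the inverse function of $q$. Then $\lambda_*=0$ and $w_*=1$. For $\lambda_0=q(r)$ with $0<r<1$,

$$\tau_0=r,\qquad\lambda_1=q(r)-rq'(r)=-\frac{2r^2}{(1-r)^3}.$$

Thus equality holds in Lemma 3.3(a) and (c), and also in (3.3) when $r<\sqrt5-2$. For $r\ge\sqrt5-2$, the point $\lambda_1$ lies outside $\Omega$.

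**Example 4.2.** We transfer this failure to standard eigenvalue problems. Fix $\sqrt5-2<r<s<1$, and put

$$\lambda_0=q(r),\qquad\mu=-\frac{2r^2}{(1-r)^3},\qquad K=q(s\overline{\mathbb D}).$$

Let $\Delta$ be a closed disc centered at $\mu$ and disjoint from $K$. Let $F$ be the inverse function of $q$ on $K$, and let $F(\lambda)=\lambda-\mu$ on $\Delta$. By Runge's theorem, $F$ is a uniform limit of polynomials $p$ on $K\cup\Delta$. By Rouché's theorem, a sufficiently good approximation has exactly one zero $\lambda_*$ in $K$ and one zero $\mu_*$ in $\Delta$. These zeros are simple and tend to $0$ and $\mu$.

Write $p(\lambda)=\gamma\prod_{j=1}^n(\lambda-z_j)$. Let $A_N$ be upper bidiagonal, with diagonal $z_1,\dots,z_n$ and all superdiagonal entries equal to $N>0$. Put

$$T_N(\lambda)=\gamma N^{n-1}(\lambda I-A_N).$$

The scalar factor affects neither the iterates $\lambda_k$ nor the ratio $\tau_0/w_*$. For $i\le j$, the $(i,j)$ entry of $T_N^{-1}$ is $N^{j-i-n+1}\big/\big(\gamma\prod_{l=i}^j(\lambda-z_l)\big)$. Hence

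$$\sigma_{\min}(T_N)\le|p|,\qquad p\,T_N^{-1}\to e_1e_n^T\quad(N\to\infty), \tag{4.1}$$

the convergence being locally uniform in $\mathbb C$.

Take $u_{-1}=e_n$, and let first $N\to\infty$ and then $p\to F$. By (2.4) and (4.1), the isolation level of $\lambda_*$ is at least $s-o(1)$, while $\tau_0\le r+o(1)$. Also $|p|\le r+o(1)$ on the segment $[\lambda_*,\lambda_0]$, so $\lambda_0$ lies in the component of $\lambda_*$.

On the other hand, (2.2) and (4.1) give $\lambda_1\to\mu$, $|e_n^Tu_0|\to1$ and $\tau_1\to0$. The isolation level of $\mu_*$ is at least the radius of $\Delta$ minus $o(1)$, and $p\to0$ on the segment $[\mu_*,\lambda_1]$. By Theorem 3.1, the iteration converges to $\mu_*\neq\lambda_*$.

Since $r/s$ can be arbitrarily close to $\sqrt5-2$, no larger constant can replace $1/5$ in Theorem 3.1.

**Example 4.3.** Let $f(\lambda)=\lambda-\lambda^2$, $M\ge1$, and

$$T(\lambda)=\begin{pmatrix}1&\lambda\\0&1\end{pmatrix}\begin{pmatrix}f(\lambda)&0\\0&M\end{pmatrix}\begin{pmatrix}1&0\\-\lambda^2&1\end{pmatrix}.$$

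The eigenvalues $0$ and $1$ are simple. On $|\lambda|=1/2$ we have $\|R(\lambda)\|\le\frac54\cdot4\cdot\frac32<8$. Thus $\lambda_*=0$ has $w_*\ge1/8$ for every $M\ge1$.

Take $0<\lambda_0\le1/40$ and $u_{-1}=e_1$. Then $v_0$ is parallel to $(1,\lambda_0^2)^T$ and $\tau_0\le\lambda_0$. Since $\sigma_{\min}(T)\le|f|$, we also have $\lambda_0\in U(1/8)$. Hence Algorithm 2.1 converges to $0$ for every $M\ge1$.

Now apply Newton's method to the augmented system $T(\lambda)x=0$, $x=(1,\xi)^T$, starting from the same pair, so that $\xi_0=\lambda_0^2$. Its equations reduce to

$$\big[f'(\lambda_k)+M(\xi_k-\lambda_k^2)\big](\lambda_{k+1}-\lambda_k)=-f(\lambda_k),\qquad\xi_{k+1}-\lambda_{k+1}^2=-(\lambda_{k+1}-\lambda_k)^2.$$

The first iterate $\lambda_1=-\lambda_0^2/(1-2\lambda_0)$ does not depend on $M$, and $f(\lambda_1)\ne0$. For $M=f'(\lambda_1)/(\lambda_1-\lambda_0)^2\ge1$, the equation for $\lambda_2$ has no solution. Yet $\tau_0/w_*\le8\lambda_0$ is arbitrarily small. So no analogue of Theorem 3.1 holds for the augmented Newton method with any positive constant.

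## 5. Conclusion

At a semisimple eigenvalue, the modified Newton method converges quadratically from every start in the isolated pseudospectral component whose backward error is at most one fifth of the isolation level. With a smaller constant, the residuals still converge quadratically when the linear solves have a fixed tolerance. Under hypothesis (H), backtracking reaches the optimal constant $1$. For the undamped method the best constant lies between $0.21$ and $\sqrt5-2$, and we have not determined its exact value.
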